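# Separating Random Walks with Triangular Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Toth, Lee, Hacker and Oberhauser describe a labelled graph by the solution of a tensor-valued diffusion equation, and show that this description determines the law of the attribute sequence seen by a random walker. Their proof combines a uniqueness theorem for signatures, the shuffle identity and the Stone–Weierstrass theorem. We give a short, self-contained proof by linear algebra. One substitution in the tensor algebra makes the feature of each sequence an eigenvector. The eigenvalue is a triangular matrix from which the sequence can be read off, so the features are linearly independent and the theorem follows. The same identity recovers the probability of each attribute sequence from an explicit number of tensor degrees.

## 1 Introduction

Pooling replaces many features by their average, and one would like to know what survives it. The hypo-elliptic graph feature of [14] is an average of tensor series, one for each sequence of attributes that a random walker can see. The central guarantee of that paper [14, Theorem 2] is that this average determines the law of the sequence. A finite graph has finitely many walks of a given length, so it suffices to show that the series being averaged are linearly independent. We obtain this from two classical facts.

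**Independence of Eigenvectors.** Eigenvectors with different eigenvalues are linearly independent. Given a linear relation between them, one applies the operator and subtracts a multiple of the relation to get a shorter one.

**Triangular Matrices.** Multiplying the matrices $\begin{pmatrix} z&v_t\\0&1\end{pmatrix}$ for $t=1,\dots,k$ gives the upper right entry $v_1+v_2z+\dots+v_kz^{k-1}$. As a function of $z$, the product records every $v_t$ and its position.

We arrange for a product of this kind to be the eigenvalue of a sequence feature.

**Related Work.** The proof in [14, Appendices C and E] takes point separation from Fliess [7], uses that products of linear functionals of the feature are again linear functionals, and applies Stone–Weierstrass. The product property is the shuffle identity of Ree [11]. This pattern goes back to Fawcett, see [10, Proposition 10.1]. For laws on general path spaces we refer to [4, 5, 8]. Uniqueness of signatures originates with Chen [6], and [13] gives a recent elementary proof for paths of bounded variation.

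The closest earlier results concern finite families and time series. Cass and Salvi [3, Section 1.3] prove that distinct signatures are linearly independent, and apply this to finitely supported laws. Levin, Lyons and Ni [9, Lemmas 4.7 and 4.8] recover a time series from the signature of a slightly different time-augmented path. Adapting and combining these gives the shortest earlier route that we know. Written out in full, it proves the shuffle identity, computes enough signature coordinates to recover the sequence, and builds separating functionals from products.

Our ingredients are also classical. Shortening a linear relation is the Dedekind–Artin argument for independence of characters [1]. The triangular matrices are a development of the path into an affine group, a device used for another purpose in [2, Section 3.2.4]. In the language of [12], our substitution is the coproduct dual to the shuffle product, followed by this development in one factor. The simplification comes from writing down the composite directly. One matrix product then does the work of both the shuffle identity and the uniqueness theorem. The proof has no paths, iterated integrals, expansions in words or approximation, and it uses none of the cited results.

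**Contribution and Outline.** We reprove the characterization theorem of [14] at full strength.

- In Section 2 we state the eigenvector identity and its consequence, Theorem 1: the features of distinct sequences are linearly independent.
- In Section 3 we apply this to graphs. Theorem 3 contains [14, Theorem 2], together with its versions for nodes and for weighted graphs.
- In Section 4 we use the same identity to recover the law from finitely many tensor degrees. This is not needed for Theorem 3.

## 2 Sequence Features as Eigenvectors

Let $H=\prod_{m\ge0}(\mathbb R^{d+1})^{\otimes m}$ be the algebra of formal tensor series, with product
$$(\mathbf v\mathbf w)_m=\sum_{r=0}^m\mathbf v_r\otimes\mathbf w_{m-r}.$$
In [14] one restricts to series of finite norm. Equality is degree by degree in both settings, so we need no norm. We write vectors of $\mathbb R^{d+1}$ as $a=(\tau,v)$, where $\tau\in\mathbb R$ is the time coordinate and $v\in\mathbb R^d$, and we put $\exp(a)=(a^{\otimes m}/m!)_{m\ge0}$.

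**The Feature Map.** Let $\mathsf{Seq}(\mathbb R^d)$ be the set of sequences $\mathbf x=(x_0,\dots,x_k)$ in $\mathbb R^d$, with $k\ge0$ arbitrary, and let $\delta_t\mathbf x=x_t-x_{t-1}$. The time-parametrized feature of [14] is
$$\widetilde\varphi(\mathbf x)=\exp(0,x_0)\,\exp(1,\delta_1\mathbf x)\cdots\exp(1,\delta_k\mathbf x)\in H.\tag{1}$$

**A Substitution.** Let $h$ be a formal variable that commutes with $H$. For $a=(\tau,v)$ define the $(d+1)\times(d+1)$ matrices
$$N(a)=\begin{pmatrix}\tau&v^{\mathsf T}\\0&0\end{pmatrix},\qquad \rho(a)=aI+hN(a).$$
In the term $aI$ we regard $a$ as an element of $H$, so $\rho(a)$ has entries in $H[[h]]$.

Since $\rho(a)$ is linear in $a$, the rules $\rho(1)=I$ and $\rho(a_1\otimes\dots\otimes a_m)=\rho(a_1)\cdots\rho(a_m)$ define a linear map on each tensor power. If $h$ is given degree one, the entries of $\rho(\mathbf v_m)$ are homogeneous of degree $m$. Hence $\rho(\mathbf v)=\sum_m\rho(\mathbf v_m)$ is defined for every $\mathbf v\in H$, with no question of convergence, and $\rho$ is an algebra homomorphism.

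**Linear Independence.** The key identity is
$$\rho(\widetilde\varphi(\mathbf x))=\Lambda(\mathbf x)\,\widetilde\varphi(\mathbf x),\tag{2}$$
where the eigenvalue is the following matrix of real power series:
$$\Lambda(\mathbf x)=\begin{pmatrix}e^{kh}&\lambda(\mathbf x)^{\mathsf T}\\0&I_d\end{pmatrix},\qquad \lambda(\mathbf x)=hx_0+\sum_{t=1}^k\big(e^{th}-e^{(t-1)h}\big)\,\delta_t\mathbf x .\tag{3}$$
We prove it in Appendix A, along with its consequence.

**Theorem 1.** *The family $\big(\widetilde\varphi(\mathbf x)\big)_{\mathbf x\in\mathsf{Seq}(\mathbb R^d)}$ is linearly independent over $\mathbb R$.*

## 3 Hypo-Elliptic Features of Graphs

Let $\mathcal G$ be a graph with nodes $1,\dots,n$ and attributes $f(i)\in\mathbb R^d$. Let $(B_t)_{t\ge0}$ be a Markov chain on the nodes with transition matrix $P$ and uniform starting node. The simple random walk has $P_{i,j}=1/\deg(i)$ for adjacent $i,j$, and $P_{i,j}=0$ otherwise. We allow any $P$, which covers edge weights and attention. The walker sees the sequence $\mathbf L_k=(f(B_0),\dots,f(B_k))$.

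**The Diffusion Equation.** Given elements $w_{i,j}\in H$, define $\widetilde P\in H^{n\times n}$ by $\widetilde P_{i,j}=P_{i,j}w_{i,j}$, and set $\widetilde{\mathcal L}=I-\widetilde P$. When $w_{i,j}$ is a lifting of the increment $f(j)-f(i)$ to the algebra, $\widetilde{\mathcal L}$ is the hypo-elliptic graph Laplacian of [14]. With the initial condition of [14, Appendix D], the diffusion equation for $\mathbf u_k\in H^n$ is
$$\mathbf u_k-\mathbf u_{k-1}=-\widetilde{\mathcal L}\,\mathbf u_{k-1},\qquad \mathbf u_0=\mathbf 1=(1,\dots,1)^{\mathsf T}.\tag{4}$$
Its probabilistic solution is given in [14, Theorem 1]. To be self-contained, we include the standard first-step proof in Appendix B.

**Theorem 2.** *The solution of (4) is $\mathbf u_k=\widetilde P^k\mathbf 1$, and*
$$\mathbf u_k^{(i)}=\mathbb E[\,w_{B_0,B_1}\cdots w_{B_{k-1},B_k}\mid B_0=i\,].$$

**Features and Pooling.** Now take $w_{i,j}=\exp(1,f(j)-f(i))$. By Theorem 2 and (1), the node features and the graph feature are
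$$\Phi(i):=\exp(0,f(i))\,\mathbf u_k^{(i)}=\mathbb E[\widetilde\varphi(\mathbf L_k)\mid B_0=i],\qquad \Psi(\mathcal G):=\frac1n\sum_{i=1}^n\Phi(i)=\mathbb E[\widetilde\varphi(\mathbf L_k)].\tag{5}$$

**Characterizing the Walk.** The expectations in (5) are finite linear combinations of sequence features, and by Theorem 1 they determine their coefficients. This gives the main theorem, see Appendix C.

**Theorem 3.** *Let $k\ge0$, and let $\mathcal G,\mathcal G'$ be finite graphs with attributes in $\mathbb R^d$, with attribute sequences $\mathbf L_k,\mathbf L'_k$ and node features $\Phi,\Phi'$.*

1. *$\Psi(\mathcal G)=\Psi(\mathcal G')$ holds exactly when $\mathbf L_k$ and $\mathbf L'_k$ have the same law.*
2. *For nodes $i$ of $\mathcal G$ and $i'$ of $\mathcal G'$, the equality $\Phi(i)=\Phi'(i')$ holds exactly when the law of $\mathbf L_k$ given $B_0=i$ equals the law of $\mathbf L'_k$ given $B'_0=i'$.*

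The graphs may have different sizes, and attributes may repeat.

## 4 Recovery from Finitely Many Degrees

A computation only accesses finitely many tensor degrees. We say that a linear functional on $H$ has *depth at most $M$* if it depends only on the components of degree at most $M$. The coefficients of (2) give the following explicit form of Theorem 3, which is proved in Appendix D.

**Theorem 4.** *Fix $k\ge0$.*

1. *For every polynomial $g$ of degree $r$ on $(\mathbb R^d)^{k+1}$, there is a linear functional $\ell_g$ of depth at most $(k+1)r$ such that $\ell_g(\widetilde\varphi(\mathbf x))=g(\mathbf x)$ for all $\mathbf x\in(\mathbb R^d)^{k+1}$.*
2. *Let $A\subset\mathbb R^d$ have $q$ elements and let $\mathbf x\in A^{k+1}$. There is a linear functional $\ell$ of depth at most $(k+1)^2(q-1)$ such that $\mathbb P(\mathbf L_k=\mathbf x)=\ell(\Psi(\mathcal G))$ for every graph $\mathcal G$ with attributes in $A$.*

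For a fixed set of attributes, this depth is independent of the number of nodes. We do not claim that it is optimal.

## 5 Conclusion

Hypo-elliptic graph features determine the law of the walker's attribute sequence because they are averages of eigenvectors with distinct eigenvalues. The two modelling choices of [14] each have one role in this argument. The exponential lifting makes a sequence feature an eigenvector, and the time coordinate gives each step its own weight in the eigenvalue. A natural next question is the least depth that suffices in Theorem 4.

## References

[1] E. Artin. *Galois Theory*. Notre Dame Mathematical Lectures 2, second edition, 1944.

[2] H. Boedihardjo, X. Geng and S. Wang. Cartan's path development, the logarithmic signature and a conjecture of Lyons–Sidorova. arXiv:2506.18207, 2025.

[3] T. Cass and C. Salvi. Lecture notes on rough paths and applications to machine learning. arXiv:2404.06583, 2024.

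[4] I. Chevyrev and T. Lyons. Characteristic functions of measures on geometric rough paths. *Annals of Probability* 44:4049–4082, 2016.

[5] I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. *Journal of Machine Learning Research* 23, 2022.

[6] K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. *Transactions of the AMS* 89:395–407, 1958.

[7] M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bulletin de la SMF* 109:3–40, 1981.

[8] P. P. Hager and L. Pelizzari. Expected signatures via partial integration, coordinate change and symmetrization. arXiv:2607.29534, 2026.

[9] D. Levin, T. Lyons and H. Ni. Learning from the past, predicting the statistics for the future, learning an evolving system. arXiv:1309.0260, 2013.

[10] T. Lyons. Rough paths, signatures and the modelling of functions on streams. arXiv:1405.4537, 2014.

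[11] R. Ree. Lie elements and an algebra associated with shuffles. *Annals of Mathematics* 68:210–220, 1958.

[12] C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

[13] W. Schachermayer, J. Teichmann and V. Tissot-Daguette. An elementary proof of the Hambly–Lyons uniqueness theorem. arXiv:2609.12283, 2026.

[14] C. Toth, D. Lee, C. Hacker and H. Oberhauser. Capturing graphs with hypo-elliptic diffusions. arXiv:2205.14092, 2022.

## Appendix Outline

Appendix A proves the eigenvector identity and Theorem 1, and holds all the substance of the main proof. Appendix B solves the diffusion equation. Appendix C deduces Theorem 3, and Appendix D proves Theorem 4.

## A Independence of Sequence Features

*Proof of Theorem 1.* **Features are eigenvectors.** The entries of $hN(a)$ are central in $H[[h]]$, so $aI$ and $hN(a)$ commute. Therefore
$$\rho(\exp a)=\exp\big(aI+hN(a)\big)=e^{hN(a)}\exp(a).$$
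From $N(\tau,v)^2=\tau N(\tau,v)$ we get
$$e^{hN(0,v)}=\begin{pmatrix}1&hv^{\mathsf T}\\0&I_d\end{pmatrix},\qquad e^{hN(1,v)}=\begin{pmatrix}e^h&(e^h-1)v^{\mathsf T}\\0&I_d\end{pmatrix}.$$
Apply $\rho$ to (1) factor by factor. These matrices have central entries, so we may collect them on the left, keeping their order. The first has top row $(1,\,hx_0^{\mathsf T})$. Multiplying on the right by the matrix of step $t$ changes the upper left entry from $e^{(t-1)h}$ to $e^{th}$, and adds $e^{(t-1)h}(e^h-1)(\delta_t\mathbf x)^{\mathsf T}$ to the upper right block. The product is thus $\Lambda(\mathbf x)$, which proves (2).

**The eigenvalues are distinct.** The entry $e^{kh}$ of $\Lambda(\mathbf x)$ determines $k$. The series
$$h,\quad e^h-1,\quad e^{2h}-e^h,\quad\dots,\quad e^{kh}-e^{(k-1)h}$$
converge for all real $h$ and have strictly increasing orders of growth as $h\to+\infty$, so they are linearly independent. Hence $\lambda(\mathbf x)$ determines $x_0,\delta_1\mathbf x,\dots,\delta_k\mathbf x$, and $\Lambda$ is injective.

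**There is no shortest relation.** Suppose that $\sum_{\mathbf x\in K}c_{\mathbf x}\widetilde\varphi(\mathbf x)=0$, with all $c_{\mathbf x}\neq0$ and with $K$ finite, nonempty and as small as possible. Every feature has constant term $1$, so $|K|\ge2$. Fix $\mathbf y\in K$, apply $\rho$, and subtract $\Lambda(\mathbf y)$ times the original relation. By (2),
$$\sum_{\mathbf x\in K\setminus\{\mathbf y\}}c_{\mathbf x}\big(\Lambda(\mathbf x)-\Lambda(\mathbf y)\big)\,\widetilde\varphi(\mathbf x)=0 .$$
Since $\Lambda$ is injective, we can choose a matrix entry and a power of $h$ at which one of these differences has a nonzero coefficient. Extracting that coefficient gives a nontrivial real relation with fewer than $|K|$ terms, a contradiction. ∎

## B Details on the Diffusion Equation

*Proof of Theorem 2.* Equation (4) says that $\mathbf u_k=\widetilde P\mathbf u_{k-1}$, that is,
$$\mathbf u_0^{(i)}=1,\qquad \mathbf u_k^{(i)}=\sum_{j=1}^nP_{i,j}\,w_{i,j}\,\mathbf u_{k-1}^{(j)}.$$
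This recursion has the unique solution $\widetilde P^k\mathbf 1$. The expectations in the theorem equal $1$ for $k=0$. Conditioning on $B_1=j$ and using the Markov property shows that they satisfy the same recursion. ∎

## C Characterizing the Law of the Walk

*Proof of Theorem 3.* By (5),
$$\Psi(\mathcal G)-\Psi(\mathcal G')=\sum_{\mathbf x}\big(\mathbb P(\mathbf L_k=\mathbf x)-\mathbb P(\mathbf L'_k=\mathbf x)\big)\,\widetilde\varphi(\mathbf x).$$
The sum is finite because both graphs are finite. By Theorem 1, it vanishes exactly when every coefficient does, which is the first claim. The second claim follows in the same way, with the probabilities conditioned on $B_0=i$ and $B_0'=i'$. ∎

## D Details on Finite Recovery

*Proof of Theorem 4.* Index matrix rows and columns by $0,\dots,d$, and write $[h^m]$ for the coefficient of $h^m$. For a real polynomial $Q(s)=\sum_{m=0}^{k+1}b_ms^m$ and a coordinate $1\le\alpha\le d$, define the linear map
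$$T_{Q,\alpha}:H\to H,\qquad T_{Q,\alpha}\mathbf v=\sum_{m=0}^{k+1}m!\,b_m\,[h^m]\,\rho(\mathbf v)_{0,\alpha}.$$
By the homogeneity of $\rho$, the degree $p$ component of $T_{Q,\alpha}\mathbf v$ depends only on $\mathbf v_p,\dots,\mathbf v_{p+k+1}$. The operation $\sum_m m!\,b_m[h^m]$ sends $h$ to $Q'(0)$ and $e^{th}$ to $Q(t)$. So for $\mathbf x\in(\mathbb R^d)^{k+1}$, equations (2) and (3) give
$$T_{Q,\alpha}\,\widetilde\varphi(\mathbf x)=\Big(Q'(0)\,x_0+\sum_{t=1}^k\big(Q(t)-Q(t-1)\big)\,\delta_t\mathbf x\Big)^{(\alpha)}\widetilde\varphi(\mathbf x).\tag{6}$$

For $0\le j\le k$, choose $Q_j$ of degree at most $k+1$ with $Q_j(t)=\min(t,j)$ for $t=0,\dots,k$ and $Q_j'(0)=1$. To obtain it, take the Lagrange interpolant of these values and add a suitable multiple of $s(s-1)\cdots(s-k)$, whose derivative at $0$ is nonzero. For $X_{j,\alpha}:=T_{Q_j,\alpha}$ the sum in (6) telescopes, and
$$X_{j,\alpha}\,\widetilde\varphi(\mathbf x)=x_j^{(\alpha)}\,\widetilde\varphi(\mathbf x).$$

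Form the operator $g(X)$ by substituting $X_{j,\alpha}$ for $x_j^{(\alpha)}$ in $g$, ordering the factors of each monomial in any fixed way. Then $g(X)\widetilde\varphi(\mathbf x)=g(\mathbf x)\widetilde\varphi(\mathbf x)$. Let $\ell_g(\mathbf v)$ be the constant term of $g(X)\mathbf v$. Since $\widetilde\varphi(\mathbf x)$ has constant term $1$, we have $\ell_g(\widetilde\varphi(\mathbf x))=g(\mathbf x)$. Each monomial has at most $r$ factors, so $\ell_g$ has depth at most $(k+1)r$. This proves the first claim.

For the second claim, the polynomial
$$g(\mathbf y)=\prod_{t=0}^k\ \prod_{z\in A\setminus\{x_t\}}\frac{\langle y_t-z,\;x_t-z\rangle}{\|x_t-z\|^2}$$
has degree $(k+1)(q-1)$ and agrees on $A^{k+1}$ with the indicator of $\mathbf x$. Hence $\ell_g$ has the stated depth, and
$$\ell_g(\Psi(\mathcal G))=\mathbb E[g(\mathbf L_k)]=\mathbb P(\mathbf L_k=\mathbf x).\qquad∎$$
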